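# Conformal CBF and CLF Controllers under Arbitrary Policy-Induced Shift via Randomized Updates from a Valid Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust control barrier function (CBF) or control Lyapunov function (CLF) controller needs a margin that bounds the model error along its own trajectories. Calibrating this margin with conformal prediction is circular, because a new margin changes the trajectories. Existing iterative schemes control this shift with a known sensitivity constant. We show that no such constant is needed, provided that episodes start from i.i.d. scenarios and one initial margin is known to fail with probability at most $\alpha_0<\alpha$. Our rule raises the margin by one step after a violation and lowers it by one step when a coin of bias $\alpha$ lands heads. For every system and horizon, the violations are then dominated by an i.i.d. Bernoulli($\alpha$) sequence, where the probability includes the rule's own randomization. This is the guarantee that online conformal prediction has without any shift. Among rules that add bounded random steps and are balanced at level $\alpha$, ours is the only one with this property for all risk profiles. If the initial margin never fails, per-episode coverage also holds for arbitrary stationary scenarios. We further bound the margins and give a block version that permits model retraining.

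## I. Introduction

Robust CBF and CLF controllers keep a nonlinear system safe or stable as long as the model error stays below a margin $r$ [1], [2]. Hsu and Tsukamoto [3] proposed to choose $r$ from data by conformal prediction (CP). Mirzaeedodangeh, Shekhtman, Matni, and Lindemann [4] showed that this can fail completely, since the calibrated controller does not generate the data on which it was calibrated.

The remedy in [4] is an episodic update with three goals: validity in every episode, small margins, and convergence. It needs a bound $\kappa$ on how fast the trajectory-level error changes with $r$. That bound is built from Lipschitz constants of the unknown dynamics and grows exponentially with the horizon. The explicit update needs $\kappa<1$, and its convergence theorem needs $\kappa<1/3$. Yet the appeal of CP is that it requires no such knowledge. We therefore ask whether its guarantee can survive the feedback loop with no assumption on the size of the shift.

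It can, if the update starts from a valid margin and may randomize. Let $Y_j\in\{0,1\}$ indicate that the margin was violated in episode $j$, and let $B_j$ be independent Bernoulli($\alpha$) coins. Apart from initialization and clipping, our update is
$$r_{j+1}=r_j+\eta\,(Y_j-B_j).$$
Time reversibility of this recursion takes the place of exchangeability. For i.i.d. scenarios and an initial margin with failure probability at most a known $\alpha_0<\alpha$, our contributions are as follows.

- **Validity.** For every system, the sequence $(Y_j)$ is dominated by i.i.d. Bernoulli($\alpha$) variables, with no burn-in and no error term (Theorem 1). If the initial margin never fails, $\mathbb P(Y_j=1)\le\alpha$ also holds for stationary scenarios with no mixing condition (Theorem 2).
- **Necessity.** No deterministic rule can do this and also lower the margin when the model is exact (Proposition 1). No other balanced rule with bounded steps is valid for all risk profiles (Theorem 3).
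- **Certificates and convergence.** We obtain safety and practical stability certificates, and a calibration-conditional version for dithered margins (Theorem 4). We bound the margins for every system. Under a density condition at an interior fixed point, the mean squared error after $n$ rollouts is $O(\log n/n)$ for every $\kappa<1$, with a tuned step (Theorem 5).
- **Retraining.** Any scheme that updates the controller between blocks of episodes can be made valid, with nearly minimal use of the initial controller (Theorem 6). One such scheme converges, outside a set of episodes of density zero, to the infimum of the strictly valid margins in any countable list (Corollary 2).

### A. Related work

*Calibration with a shift budget.* The schemes in [4], [6] and performative risk control [7] need a known sensitivity bound. Mahrous and Di Pietro [8] study coverage at a performatively stable predictor and prove that it is unattainable once their sensitivity reaches one. Our target is the controller actually deployed, so that result does not apply. Trakas et al. [9] certify margins with e-values, starting from a fallback margin, and add a buffer for future growth of the risk.

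*Randomized safe exploration.* Conformal policy control [10] interpolates between a safe and a new policy, and bounds the expected risk up to a stability term. Guo et al. [11] give an asymptotic high-probability version. Constrained bandit algorithms [12] mix with a safe action and hold with high probability. Farina and Perdomo [13] remove sensitivity assumptions from performative stability by mixing over iterates. None of these results compares the whole violation sequence with an i.i.d. one.

*Adaptive CP.* Replacing $B_j$ by its mean gives the quantile-tracking form of adaptive conformal inference [14], [15]. That method controls the long-run violation frequency, but it can fail with probability one in a given episode (Section V). Our recursion belongs to the biased-coin up-and-down designs of dose finding [16], [17], which are usually analyzed for monotone response curves.

*Queues.* The recursion is also a queue with arrivals $B_j$, departures $Y_j$, and state-dependent service. Burke's theorem and its extensions say that the departures of such a queue have the law of the arrivals in equilibrium [18]–[20]. Monotone likelihood ratios for birth–death chains started at an endpoint are also classical [21]. Theorem 1 combines these ideas into a finite-time comparison that needs no equilibrium. Theorem 2 applies the argument of Loynes [22]. To our knowledge, neither has been used to calibrate under policy-induced shift.

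## II. Problem Formulation

### A. Robust CBF and CLF Policies

Consider the system
$$\dot x=\hat f(x,u)+\varepsilon(x,u),\tag{1}$$
with known model $\hat f$, unknown error $\varepsilon$, and horizon $T\in(0,\infty]$. For each margin $r\in[r_{\min},r_0]\subset[0,\infty)$ we are given a policy $\pi_r$, such as the solution of a CBF or CLF quadratic program (QP).

Let $\mathcal X$ be open, let $h$ and $V$ be continuously differentiable, and let $\gamma,c>0$. For *safety*, assume that $\mathcal C=\{h\ge0\}\subseteq\mathcal X$, that $x(0)\in\mathcal C$, and that on $\mathcal X$
$$\langle\nabla h(x),\hat f(x,\pi_r(x))\rangle+\gamma h(x)\ge r\|\nabla h(x)\|.\tag{2}$$
For *stability*, assume that $\mathcal V=\{V\le V_{\max}\}\subseteq\mathcal X$, that $x(0)\in\mathcal V$, and that on $\mathcal X\cap\{V>v\}$
$$\langle\nabla V(x),\hat f(x,\pi_r(x))\rangle+cV(x)\le-r\|\nabla V(x)\|.\tag{3}$$
We allow a level $v\in[0,V_{\max}]$ because (3) forces $\|\hat f\|\ge r$ wherever it is imposed.

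A *scenario* $\xi$ consists of the initial state and any other exogenous randomness of an episode, on which $\varepsilon$ may depend. We assume that each pair $(\xi,r)$ determines an absolutely continuous trajectory over the horizon, and that the score
$$s(\xi,r):=\sup_t\|\varepsilon(x(t),\pi_r(x(t)))\|$$
is measurable in $\xi$. The following fact is standard [1], [4].

**Lemma 1.** *Suppose that $s(\xi,r)\le r$. In the safety case, $x(t)\in\mathcal C$ for all $t$. In the stability case, $V(x(t))\le\max\{v,e^{-ct}V(x(0))\}$ for all $t$.*

Indeed, Cauchy–Schwarz gives $\dot h\ge-\gamma h$ or $\dot V\le-cV$ wherever (2) or (3) is imposed, and the comparison lemma applies. We call an episode *successful* if the conclusion of Lemma 1 holds.

### B. Validity without a Shift Budget

The *risk* of a margin is $p(r):=\mathbb P(s(\xi,r)>r)$. We assume nothing about the shape of $p$. It may be discontinuous and non-monotone. An episode is one rollout: we choose $r_j$, meet a scenario $\xi_j$, and observe $Y_j:=\mathbf 1\{s(\xi_j,r_j)>r_j\}$.

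**Assumption 1.** The scenarios $\xi_1,\xi_2,\dots$ are i.i.d. and independent of the algorithm's randomization.

**Assumption 2.** The target level is $\alpha\in(0,1)$, and $p(r_0)\le\alpha_0$ for a known $\alpha_0\in[0,\alpha)$.

Assumption 2 is not made in [4]. It concerns one fixed policy, so it can be tested on rollouts of $\pi_{r_0}$ without any circularity.

**Definition 1.** The sequence $(Y_j)$ is *conformally valid* if, on an enlarged probability space, there are i.i.d. Bernoulli($\alpha$) variables $W_j$ with $Y_j\le W_j$ for all $j$.

This is the guarantee of online CP for exchangeable data [5, Ch. 2]. The next example shows why it is hard to obtain in closed loop.

**Example 1.** Let $\hat f(x,u)=u$, $h(x)=x$, $\gamma=1$, $x(0)=0$, and $r_{\min}=0<r_0$. The CBF-QP with nominal input zero is $\pi_r(x)=\max\{0,r-x\}$. Let $\varepsilon(x,u)=-K|u+x-r_0|$ with unknown $K\ge0$. Then
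$$x(t)=\big(r-K(r_0-r)\big)(1-e^{-t}),\qquad s=K(r_0-r).$$
The margin is violated, and the system is unsafe, exactly when $r<r_c:=Kr_0/(1+K)$. Rollouts at $r_0$ reveal nothing about $K$.

**Proposition 1 (Randomization is necessary).** *In Example 1, consider any rule that selects margins from past trajectories.*

1. *If it is deterministic and $\mathbb P(Y_j=1)\le\alpha$ for all $j$ and $K$, then it never leaves $r_0$, even when $K=0$.*
2. *If $\mathbb P(p(r_j)\le\alpha\text{ for all }j)\ge1-\delta$ for all $K$, then it leaves $r_0$ with probability at most $\delta$, even when $K=0$.*

*Proof.* Let $r'$ be the first deployed margin other than $r_0$, if there is one. Its law does not depend on $K$, and $p(r')=1$ when $r'<r_c$. Now let $K\to\infty$, so that $r_c\uparrow r_0$. ∎

## III. Conformal CBF and CLF Control via Randomized Policy Updates

### A. The Update Rule

Fix a step $\eta>0$ and set
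$$\theta:=\frac{\alpha_0(1-\alpha)}{\alpha(1-\alpha_0)}<1,\qquad \bar G:=\frac{\theta}{1-\theta}.$$
Draw $G$ with $\mathbb P(G=g)=(1-\theta)\theta^g$ for $g=0,1,\dots$. Then $\mathbb EG=\bar G$, and $G=0$ when $\alpha_0=0$. With i.i.d. Bernoulli($\alpha$) coins $B_j$, the rule is
$$z_1=r_0+\eta G,\qquad r_j=\operatorname{clip}(z_j),\qquad z_{j+1}=z_j+\eta(Y_j-B_j),\tag{4}$$
where $\operatorname{clip}$ is the projection onto $[r_{\min},r_0]$.

We analyze (4) in a more general form. A *ladder* is a fixed sequence of controllers indexed by rungs $k\in\mathbb Z$, where every rung $k\le0$ carries $\pi_{r_0}$. Each rung $k\ge1$ may have its own model, margin, internal randomization, and violation event. Let $p_k$ be the risk of rung $k$. Episode $j$ deploys rung $L_j$, where
$$L_1=-G,\qquad L_{j+1}=L_j+B_j-Y_j.\tag{5}$$
Rule (4) is the ladder whose rung $k$ has margin $\operatorname{clip}(r_0-\eta k)$.

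### B. Validity under Arbitrary Policy-Induced Shift

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run (5) on any ladder.*

1. *For all $j\le n$, almost surely*
$$\mathbb P\big(Y_j=1\mid Y_i,\ i\le n,\ i\ne j\big)\le\alpha .$$
2. *The sequence $(Y_j)$ is conformally valid.*
3. *If $p_N=1$ for some rung $N\ge1$, then the dominating sequence satisfies*
$$\mathbb E\,\#\{j\ge1:Y_j\ne W_j\}\le N+\bar G.$$

Part 3 applies, for instance, when $r_{\min}=0$ and the model is never exact along a whole trajectory. The violation record is then an i.i.d. Bernoulli($\alpha$) sequence with finitely many ones erased. Validity is therefore not obtained by over-covering.

The proof is in Appendix A. The chain (5) is reversible whatever the risks $p_k$ are, and reversing time exchanges the unknown violations with the known coins. Starting at the safe end can only tilt the law toward fewer violations.

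Per-episode coverage does not even need independent scenarios.

**Theorem 2.** *Let $(\xi_j)$ be strictly stationary and independent of the algorithm's randomization, and let $p(r_0)=\alpha_0=0$. Then on any ladder, $\mathbb P(Y_j=1)\le\alpha$ for every $j$. If $p_N=1$, then also $\sum_j(\alpha-\mathbb P(Y_j=1))\le N$.*

### C. Uniqueness of the Rule

A *step rule* sets $z_{j+1}=z_j+A_j$ after a violation and $z_{j+1}=z_j-D_j$ otherwise. Here $A_j$ and $D_j$ are fresh independent copies of bounded random variables $A,D\ge0$. The rule is *balanced* if $\alpha\,\mathbb EA=(1-\alpha)\mathbb ED>0$, so that it has no drift at risk $\alpha$. Quantile tracking is one example. A *risk profile* is a function $p:\mathbb R\to[0,1]$ that gives the conditional violation probability $p(z_j)$ at the unclipped state.

**Theorem 3.** *Suppose that a balanced step rule, started from some initial law, is conformally valid for every Lipschitz risk profile that vanishes on $[r_0,\infty)$. Then for some $\eta>0$, $A$ has the law of $\eta(1-B)$ and $D$ has the law of $\eta B$, where $B\sim\mathrm{Bernoulli}(\alpha)$. That is, the rule is the recursion in (4).*

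Appendix B proves this by probing the rule with sinusoidal profiles. Validity forces a convolution of the step laws to equal a mixture of them, an equation that goes back to Dugué [23].

## IV. Certificates and Convergence

The theorems of this section are proved in Appendices C and D.

### A. Safety and Stability Certificates

Theorem 1 and Lemma 1 give the following.

**Corollary 1.** *Under Assumptions 1 and 2, every episode of (4) is successful with probability at least $1-\alpha$. Among any $n$ fixed episodes, the number of unsuccessful ones is stochastically at most $\mathrm{Binomial}(n,\alpha)$.*

These probabilities average over the earlier episodes, whereas the certificates of [4] condition on the calibration data. By Proposition 1, a conditional guarantee for all episodes at once requires a random margin within the episode. We use a dither, in the spirit of randomized smoothing [24]. Replace the margin in (4) by
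$$r_j=\operatorname{clip}(z_j+\eta I_j),\tag{6}$$
where the $I_j$ are independent and uniform on $\{0,\dots,M-1\}$. This is again a ladder, so Theorem 1 still holds. Let $\mathcal F_j$ contain $G$ and all data and coins from before episode $j$.

**Theorem 4 (Calibration-conditional certificate).** *Let Assumptions 1 and 2 hold, let $\nu,\delta\in(0,1)$, and use (6) with*
$$M\ge\nu^{-1}+(\alpha+\nu)\nu^{-2}\ln(n/\delta).$$
*Then*
$$\mathbb P\Big\{\mathbb P(Y_j=0\mid\mathcal F_j)\ge1-\alpha-2\nu\ \text{ for all }j\le n\Big\}\ge1-\delta .$$

If $\alpha-2\nu>\alpha_0$, running the rule at level $\alpha-2\nu$ gives conditional coverage $1-\alpha$. The dither adds less than $\eta M$ to the margin. It can be made small by reducing $\eta$, at the cost of a slower descent.

### B. Size and Convergence of the Margins

**Theorem 5.** *Let Assumptions 1 and 2 hold and run (4).*

1. *Let $\bar r\in[r_{\min},r_0]$ and $\nu\in(0,\alpha]$ be such that $p\le\alpha-\nu$ on $[\bar r,r_0]$. Then for all $j\ge\frac2\nu\big(1+\frac{r_0-\bar r}{\eta}\big)$,*
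$$\mathbb E(r_{j+1}-\bar r)_+\le\eta\,(2\alpha/\nu+\bar G).$$
2. *Suppose that $r_\star\in(r_{\min},r_0)$ and $\lambda\in(0,1]$ satisfy, for all $z\in\mathbb R$,*
$$\big(\alpha-p(\operatorname{clip}z)\big)\operatorname{sign}(z-r_\star)\ge\lambda\min\{1,|z-r_\star|\}.\tag{7}$$
*If $\eta\le\min\{\lambda/2,(1-\theta)/4\}$, then*
$$\mathbb E(r_{n+1}-r_\star)^2\le4e^{r_0-r_\star}e^{-\lambda\eta n/2}+4\eta/\lambda .$$

Part 1 says that on every system, the rule descends through any interval of strictly valid margins below $r_0$.

Part 2 covers the contraction regime of [4]. Suppose that $s(\xi,\cdot)$ is $\kappa$-Lipschitz with $\kappa<1$, that an interior margin $r_\star$ is the $(1-\alpha)$-quantile of $s(\xi,r_\star)$, and that this score has a density bounded below near $r_\star$. For $r>r_\star$,
$$p(r)\le\mathbb P\big(s(\xi,r_\star)>r_\star+(1-\kappa)(r-r_\star)\big),$$
and the reverse inequality holds for $r<r_\star$. Hence (7) holds for some $\lambda>0$.

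The step $\eta=2\ln n/(\lambda n)$ then gives mean squared error $O(\log n/n)$. Estimating a quantile from $n$ i.i.d. scores, with no shift at all, already has error of order $1/n$. A wrong guess of $\lambda$ affects accuracy but never validity.

### C. Retraining the Model

We now divide time into blocks. At the start of each block, its length and its ladder are chosen from all earlier data, and (5) restarts with a fresh $G$. The model and the margin may thus be relearned in any way, as long as the rungs $k\le0$ keep the initial controller. The *guard* for a candidate controller is the ladder that carries this candidate on every rung $k\ge1$.

**Theorem 6.** *Under Assumptions 1 and 2, every such block scheme is conformally valid. Consider a guard block of length $n$ whose candidate has risk $q$. Given the earlier blocks, the expected number $F$ of episodes spent on rungs $k\le0$ satisfies*
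$$F\le\frac{n(q-\alpha)_++\sqrt{2n}+1+\bar G}{\max\{q,\alpha\}-p_0}.\tag{8}$$
*Any rule that switches between the same two controllers and keeps $\mathbb P(Y_j=1)\le\alpha$ uses the initial one at least $n(q-\alpha)_+/(\max\{q,\alpha\}-p_0)$ times in expectation.*

The guard does not know $q$, yet it is optimal up to $O(\sqrt n)$ episodes. It also lets us reach valid margins that lie beyond an invalid region.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $r^{(1)}=r_0,r^{(2)},\dots$ be any list of margins, for instance a dense one. There is a conformally valid block scheme, the same for all systems, such that almost surely*
$$r_j\to\inf\{r^{(i)}:p(r^{(i)})<\alpha\}$$
*along a set of episodes of density one.*

## V. Analytical Case Study

We return to Example 1 with $K\ge1$, where each method can be evaluated exactly.

- **Calibrating once** at $r_0$ returns the margin $0$, which is surely unsafe.
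- **The explicit update of [4]**, run with any guess $\hat\kappa<1$, returns $\hat\kappa r_0/(1+\hat\kappa)<r_c$, which is surely unsafe. Its hypothesis fails here, but rollouts at $r_0$ cannot reveal that.
- **Quantile tracking** lowers the margin by $\alpha\eta$ per episode and is surely unsafe in the first episode below $r_c$.

For rule (4) with $\alpha_0=0$, let $N$ be the first rung whose margin is below $r_c$. Once $L_j\ge N-1$, we have $L_{j+1}=N-1+B_j$, and hence $Y_{j+1}=B_j$. Therefore
$$\mathbb P(\text{episode }j+1\text{ is unsafe})=\alpha\,\mathbb P\big(\mathrm{Binomial}(j-1,\alpha)\ge N-1\big)\le\alpha,$$
and the margin eventually stays within $\eta$ of $r_c$.

The example also shows what the guarantee does not say. Rule (4) spends its whole risk budget, here by stepping below $r_c$ in a fraction $\alpha$ of the episodes. With a dense list, the scheme of Corollary 2 instead approaches $r_c$ from the safe side, and its unsafe episodes have density zero.

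## VI. Conclusion

Given i.i.d. episodes and one strictly valid initial margin, a coin-driven update has the validity of online conformal prediction under any policy-induced shift. It needs no Lipschitz constant, no contraction, and no bound on the horizon. The guarantee includes the algorithm's randomization, which cannot be avoided. The analysis requires exogenous scenarios, so it does not cover episodes whose initial states depend on earlier controllers.

## Appendix A. Validity Proofs

### Proof of Theorem 1

*Reversal.* Assume first that $0<p_k<1$ for all $k$. Define positive weights by $w_0=1$ and
$$w_k(1-p_k)\,\alpha=w_{k+1}\,p_{k+1}(1-\alpha),\qquad k\in\mathbb Z.\tag{9}$$
They need not be summable. Put $b(1)=\alpha$ and $b(0)=1-\alpha$. Fix $y\in\{0,1\}^n$, and let
$$m_j(k):=\mathbb P(L_j=k,\ Y_i=y_i\text{ for all }i<j),\qquad g_j(k):=\frac{m_j(k)}{w_k\prod_{i<j}b(y_i)}.$$
By (5),
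$$m_{j+1}(k)=\begin{cases}m_j(k)\,p_k\alpha+m_j(k+1)\,p_{k+1}(1-\alpha),&y_j=1,\\ m_j(k)(1-p_k)(1-\alpha)+m_j(k-1)(1-p_{k-1})\alpha,&y_j=0.\end{cases}$$
Substituting (9) gives $g_{j+1}=R_{y_j}g_j$, where
$$(R_1g)(k)=p_kg(k)+(1-p_k)g(k+1),\qquad (R_0g)(k)=p_kg(k-1)+(1-p_k)g(k).$$
These are the transition operators of (5) given that the coin equals $1$ or $0$. This is the sense in which reversal exchanges violations and coins. We obtain
$$\frac{\mathbb P(Y_1=y_1,\dots,Y_n=y_n)}{\prod_{j\le n}b(y_j)}=\sum_kw_k\,(R_{y_n}\cdots R_{y_1}g_1)(k).\tag{10}$$

*Monotonicity.* We have $g_1(k)=0$ for $k\ge1$. For $k\le0$, Assumption 2 gives
$$\frac{w_{k-1}}{w_k}=\frac{p_0(1-\alpha)}{(1-p_0)\alpha}\le\theta=\frac{m_1(k-1)}{m_1(k)}.$$
Hence $g_1$ is nonincreasing. For any nonincreasing $g$,
$$g(k+1)\le(R_1g)(k)\le g(k)\le(R_0g)(k)\le g(k-1).$$
So $R_0g$ and $R_1g$ are again nonincreasing, and $R_1g\le R_0g$. Both operators also preserve pointwise inequalities. It follows that (10) is nonincreasing in each coordinate $y_j$.

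Moreover, every $g_j$ is nonincreasing. Summing over histories shows that $\mathbb P(L_j=k)/w_k$ is nonincreasing in $k$. By (9), this reads
$$\mathbb P(L_j=k)\,p_k(1-\alpha)\le\mathbb P(L_j=k-1)(1-p_{k-1})\,\alpha.\tag{11}$$

*General risks.* Project each $p_k$ onto $[a,1-a]$ and replace $\alpha_0$ by $\max\{\alpha_0,a\}$. As $a\downarrow0$, the law of the first $n$ steps converges in total variation. Both the monotonicity of the left side of (10) and inequality (11) pass to the limit.

*Part 1.* Let $E$ be an event that fixes $Y_i$ for all $i\le n$ with $i\ne j$. We have shown that
$$\frac{\mathbb P(Y_j=1,E)}{\alpha}\le\frac{\mathbb P(Y_j=0,E)}{1-\alpha},$$
which is the claim.

*Part 2.* By Part 1, $q_j:=\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})\le\alpha$. Take independent uniform variables $U_j$ on $[0,1]$ and set
$$W_j:=\max\Big\{Y_j,\ \mathbf 1\Big\{U_j<\frac{\alpha-q_j}{1-q_j}\Big\}\Big\}.$$
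Given $(Y_i,U_i)_{i<j}$, we have $W_j=1$ with probability exactly $\alpha$. So the $W_j$ are i.i.d.

*Part 3.* If $p_N=1$, then $L_j\le N$ for all $j$. Thus
$$\mathbb E\sum_{j\le n}(W_j-Y_j)=\mathbb E\sum_{j\le n}(B_j-Y_j)=\mathbb EL_{n+1}-\mathbb EL_1\le N+\bar G .$$
Let $n\to\infty$. ∎

### Proof of Theorem 2

Include any internal randomization of the rungs in $\xi_j$. Let $\ell(\xi,k)\in\{0,1\}$ indicate a violation on rung $k$, and set $H_j(k):=k+B_j-\ell(\xi_j,k)$.

Since $\ell$ takes values in $\{0,1\}$, each $H_j$ is nondecreasing on $\mathbb Z$, however $\ell$ depends on $k$. Also, $H_1(0)\ge0$ almost surely. Hence
$$L_{j+1}=H_j\circ\dots\circ H_2(H_1(0))\ge H_j\circ\dots\circ H_2(0).$$
By stationarity, the right side has the law of $L_j$. Therefore
$$\alpha-\mathbb P(Y_j=1)=\mathbb EL_{j+1}-\mathbb EL_j\ge0.$$
If $p_N=1$, these differences sum to at most $N$. ∎

## Appendix B. Proof of Theorem 3

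Define
$$\varphi_1(\omega)=\mathbb Ee^{i\omega A},\qquad\varphi_0(\omega)=\mathbb Ee^{-i\omega D},$$
$$\varphi=\alpha\varphi_1+(1-\alpha)\varphi_0,\qquad\Delta=(1-\alpha)\varphi_1+\alpha\varphi_0-\varphi_0\varphi_1 .$$
These functions are entire because the steps are bounded. We show that $\Delta\equiv0$ and then solve this equation.

*Test profiles.* Fix $\omega\ne0$ so small that $\varphi(\omega)\ne1$ and $\varphi(2\omega)\ne1$. Functions are evaluated at $\omega$ unless stated otherwise. Put $\psi=(\varphi_1-\varphi_0)/(1-\varphi)$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,r_0-1]$, and equal to $0$ on $[r_0,\infty)$. For small $a>0$, take
$$p(z)=\chi(z)\,(\alpha+\sigma+a\cos\omega z),\qquad\sigma=-\tfrac12a^2\operatorname{Re}\psi-a^{5/2}.$$

Write $P_j=p(z_j)$ and $\zeta_j=e^{i\omega z_j}$. On a sample path, let $\langle\cdot\rangle$ denote the limit of time averages along any subsequence on which the finitely many averages below converge. By the strong law for bounded martingale differences, almost surely each term may be replaced by its one-step conditional expectation. Constants in $O(\cdot)$ depend only on $\alpha$, $\omega$, and the step laws.

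*The boundary is negligible.* Let $\beta=\langle1-\chi(z_j)\rangle\ge0$. Conditioning $\zeta_{j+1}^k$ on the past gives, for $k=1,2$,
$$(1-\varphi(k\omega))\,\langle\zeta_j^k\rangle=(\varphi_1-\varphi_0)(k\omega)\,\langle\zeta_j^k(P_j-\alpha)\rangle .$$
Thus $\langle\zeta_j\rangle$ and $\langle\zeta_j^2\rangle$ are $O(a+\beta)$. Since $\zeta_j\cos\omega z_j=(1+\zeta_j^2)/2$, it follows that
$$\langle\zeta_j(P_j-\alpha)\rangle=\tfrac a2+O(a^2+\beta),\qquad\langle\zeta_j\rangle=\tfrac a2\psi+O(a^2+\beta).$$
Consequently
$$\langle P_j\rangle-\alpha=-a^{5/2}-\alpha\beta+O(a^3+a\beta).$$
For small $a$, this is at most $-a^{5/2}/2$ along every such subsequence. By balance, the conditional drift of $z_j$ is $(P_j-\alpha)(\mathbb EA+\mathbb ED)$, so $z_j\to-\infty$ almost surely. Hence $\beta=0$ and
$$\langle Y_j\rangle=\langle P_j\rangle=\alpha+O(a^{5/2}).$$

*Correlations.* For $k=1,2$, let
$$C_k=\langle(Y_j-\alpha)(Y_{j+k}-\alpha)\rangle,\qquad t_k=\langle(Y_j-\alpha)\zeta_{j+k}\rangle.$$
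Replacing $Y_{j+k}$ by $P_{j+k}$ gives $C_k=a\operatorname{Re}t_k+O(a^3)$. The conditional expectation of $(Y_j-\alpha)\zeta_{j+1}^k$ given the past is
$$\zeta_j^k\Big[\alpha(1-\alpha)(\varphi_1-\varphi_0)+(P_j-\alpha)\big((1-\alpha)\varphi_1+\alpha\varphi_0\big)\Big](k\omega).$$
With $k=1$, this gives
$$t_1=\tfrac a2\big[\alpha(1-\alpha)(\varphi_1-\varphi_0)\psi+(1-\alpha)\varphi_1+\alpha\varphi_0\big]+O(a^2)=\tfrac a2\Gamma+O(a^2),$$
where $\Gamma:=\Delta/(1-\varphi)$. The last step uses the identity
$$\big((1-\alpha)\varphi_1+\alpha\varphi_0\big)\varphi=\alpha(1-\alpha)(\varphi_1-\varphi_0)^2+\varphi_0\varphi_1.$$
With $k=2$, it gives $\langle(Y_j-\alpha)\zeta_{j+1}^2\rangle=O(a)$. Conditioning $\zeta_{j+2}$ on the past then yields
$$t_2=\varphi t_1+(\varphi_1-\varphi_0)\big\langle(Y_j-\alpha)\zeta_{j+1}(P_{j+1}-\alpha)\big\rangle=\varphi t_1+O(a^2).$$
Therefore
$$C_k=\tfrac12a^2\operatorname{Re}(\varphi^{k-1}\Gamma)+O(a^3),\qquad k=1,2.$$

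*Using validity.* We have $Y_j\le W_j$ and $\langle W_j-Y_j\rangle=O(a^{5/2})$. The i.i.d. sequence $(W_j)$ has zero empirical correlations, so $C_k=O(a^{5/2})$. Letting $a\downarrow0$ gives
$$\operatorname{Re}\Gamma=\operatorname{Re}(\varphi\Gamma)=0.$$
It follows that $\operatorname{Re}\Delta=0$ and $\Delta\cdot\operatorname{Im}\varphi=0$ for all small real $\omega\neq0$. By analyticity, either $\Delta\equiv0$ or $\varphi$ is real on $\mathbb R$.

In the second case, the law with characteristic function $\varphi$ is symmetric. Thus $\alpha\,\mathrm{Law}(A)=(1-\alpha)\mathrm{Law}(D)$ on $(0,\infty)$. Then $u:=\alpha(\varphi_1-1)$ has conjugate $\bar u=(1-\alpha)(\varphi_0-1)$, and
$$\Delta=-u-\bar u-\frac{|u|^2}{\alpha(1-\alpha)}$$
is real. So $\Delta\equiv0$ in this case too.

*Solving the equation.* The identity $\Delta\equiv0$ reads
$$(\varphi_1-\alpha)\big(\varphi_0-(1-\alpha)\big)=\alpha(1-\alpha).$$
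Hence $\varphi_1-\alpha$ is an entire function of exponential type with no zeros, and it is bounded on $\mathbb R$. By Hadamard's factorization theorem, it equals $(1-\alpha)e^{i\eta\omega}$ for some real $\eta$. Since $\mathbb EA>0$, we have $\eta>0$. The identity then gives $\varphi_0=1-\alpha+\alpha e^{-i\eta\omega}$. These are the claimed laws. ∎

## Appendix C. Conditional Validity and Convergence

In this appendix and the next, we realize the outcomes as $Y_j=\mathbf 1\{U_j<p_{L_j}\}$ with i.i.d. uniform $U_j$. This does not change the law of (5).

### Proof of Theorem 4

We have $\mathbb P(Y_j=1\mid\mathcal F_j)=p_{L_j}$. Each $p_k$ is an average of $M$ consecutive undithered risks, so $|p_k-p_{k-1}|\le1/M$. Let $m=\lfloor\nu M\rfloor$.

If $p_k>\alpha+2\nu$, then $p_i\ge\alpha+\nu$ for $k-m\le i\le k$. Applying (11) $m$ times gives
$$\mathbb P(L_j=k)\le\Big(\frac{\alpha}{\alpha+\nu}\Big)^m\,\mathbb P(L_j=k-m).$$
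Summing over all such $k$,
$$\mathbb P(p_{L_j}>\alpha+2\nu)\le e^{-m\nu/(\alpha+\nu)}\le\delta/n.$$
A union bound over $j\le n$ completes the proof. ∎

### Proof of Theorem 5

*Part 1.* Let $J=\lfloor(r_0-\bar r)/\eta\rfloor+1$ and $Q_j=(J-L_j)_+$. Then $r_j\le\bar r+\eta Q_j$, and $p_k\le\alpha-\nu$ for all $k<J$.

Put $X_j=\mathbf 1\{U_j<\alpha-\nu\}-B_j$ and $S_j=X_1+\dots+X_j$. If $Q_j\ge1$, then $Q_{j+1}\le Q_j+X_j$. Otherwise $Q_{j+1}\le1$. Unrolling from $Q_1=J+G$ gives
$$Q_{j+1}\le G+(J+S_j)_++1+\max_{0\le i\le j}(S_j-S_i).$$

The $X_j$ are i.i.d. with mean $-\nu$ and variance at most $2\alpha$. Since $J\le j\nu/2$, and $(x-d)_+\le x^2/(4d)$ for $d>0$,
$$\mathbb E(J+S_j)_+\le\frac{\operatorname{Var}S_j}{2j\nu}\le\frac\alpha\nu .$$
By gambler's ruin, $\mathbb P(\sup_iS_i\ge m)=\rho^m$ with $\rho=\mathbb P(X_1=1)/\mathbb P(X_1=-1)$. So the expected maximum is at most
$$\frac{\rho}{1-\rho}=\frac{(\alpha-\nu)(1-\alpha)}{\nu}\le\frac\alpha\nu-1.$$
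Adding the terms gives $\mathbb EQ_{j+1}\le\bar G+2\alpha/\nu$.

*Part 2.* Let $e_j=z_j-r_\star$ and $\Phi_j=\cosh e_j-1$. The step $\eta(Y_j-B_j)$ lies in $\{-\eta,0,\eta\}$, so
$$\mathbb E[\cosh e_{j+1}\mid z_j]\le\cosh\eta\,\cosh e_j+\sinh\eta\,\sinh e_j\,(p(r_j)-\alpha).$$
By (7) and $\tanh(|e|/2)\le\min\{1,|e|\}$,
$$\sinh e_j\,(p(r_j)-\alpha)\le-\lambda\,|\sinh e_j|\tanh(|e_j|/2)=-\lambda\Phi_j .$$
Using $\cosh\eta\le1+\eta^2$, $\sinh\eta\ge\eta$, and $\eta\le\lambda/2$, we obtain
$$\mathbb E\Phi_{j+1}\le(1-\lambda\eta/2)\,\mathbb E\Phi_j+\eta^2.$$
Since $\eta\le(1-\theta)/4$,
$$\mathbb E\Phi_1\le e^{r_0-r_\star}\frac{1-\theta}{1-\theta e^\eta}\le2e^{r_0-r_\star}.$$
Iterate the recursion and use $(r_j-r_\star)^2\le e_j^2\le2\Phi_j$. ∎

## Appendix D. Block Schemes

### Proof of Theorem 6

*Validity.* Given all data from earlier blocks, the current ladder and block length are fixed. By Theorem 1, $Y_j=1$ has probability at most $\alpha$ given those data and the earlier outcomes of the current block. The tower property gives $\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})\le\alpha$, and the coupling of Appendix A applies.

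*Upper bound.* Let $q\ge\alpha$ first. Let $S_j$ be the partial sums of $B_j-\mathbf 1\{U_j<\alpha\}$ within the block. These steps have mean zero and variance at most $1/2$. If $L_j\ge1$, then $L_{j+1}-L_j\le S_j-S_{j-1}$. Otherwise $L_{j+1}\le1$. Hence
$$L_{n+1}\le1+\max_{0\le i\le n}(S_n-S_i),\tag{12}$$
and Doob's inequality gives $\mathbb EL_{n+1}\le1+\sqrt{2n}$. On the other hand, (5) gives
$$\mathbb EL_{n+1}+\bar G=(\alpha-p_0)F-(q-\alpha)(n-F).$$
Rearranging proves (8).

Now let $q<\alpha$, and run the chains for candidate risks $q$ and $\alpha$ with the same $G$, $B_j$, and $U_j$. Both update maps are nondecreasing in the rung, and the first is pointwise at least the second. So the first chain's rung is never smaller, and its $F$ is no larger.

*Lower bound.* For any such rule, let $F$ be its expected number of uses of the initial controller. Its expected number of violations is $p_0F+q(n-F)\le\alpha n$. For $q>\alpha$, this gives $F\ge n(q-\alpha)/(q-p_0)$. For $q\le\alpha$ the bound is trivial. ∎

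### Proof of Corollary 2

In stage $m=1,2,\dots$, run a guard block of length $m$ for each of $r^{(1)},\dots,r^{(m)}$. A margin *passes* if its block ends with $L_{m+1}>1+m^{2/3}$. Then run a guard block of length $m^3$ with the smallest margin that passed, or with $r_0$ if none did. This scheme is conformally valid by Theorem 6.

If $p(r^{(i)})\ge\alpha$, then (12) and the maximal Hoeffding inequality bound the probability of passing by $\exp(-m^{1/3}/2)$. This bound is summable even after multiplication by $m$.

If $p(r^{(i)})<\alpha$, then all rungs of its guard have risk at most $\alpha-\nu$ for some $\nu>0$. Thus $L_{m+1}$ is at least $-G$ plus a random walk with bounded steps and drift $\nu$. The probability of not passing is then exponentially small in $m$.

By the Borel–Cantelli lemma, almost surely only margins with risk below $\alpha$ pass in late stages, and each such margin passes in all sufficiently late stages. So the selected margins converge to the stated infimum.

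It remains to count the episodes that do not use the selected margin. Stage $m$ has $m^2$ test episodes. Let $N_m$ count the episodes of its long block spent on rungs $k\le0$, with $N_m:=0$ if the selected margin has risk at least $\alpha$. The latter happens only finitely often.

By (8), $\mathbb EN_m=O(m^{3/2})$. Hence $\sum_mN_m/m^3<\infty$ and $N_m=o(m^3)$ almost surely. The first $m+1$ stages therefore contain $o(m^4)$ exceptional episodes, while the first $m$ stages contain at least $m^4/4$ episodes. So the exceptional episodes have density zero. ∎
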